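# Emergent Communication in Anonymous Populations with a Shared Random Cue

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a population learn to communicate optimally when each member sees only its own conversations? Existing bounds on communication regret concern one sender and one receiver, and rely on the sender to choose the language. We study $n$ anonymous agents whom nature matches arbitrarily for $T$ rounds. The agents share a parameterization of languages, and the participants in each meeting see a common random *cue* that says nothing about the task.

We show that in every finite cooperative game, including multi-round conversations, the regret of the population reduces to the external regret of its members. For a fixed game, this gives communication regret $\tilde O(n^{1/3}T^{2/3})$ from bandit feedback against adaptive nature. The number of meetings needed per agent therefore does not grow with $n$.

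We prove a matching $\Omega(n^{1/3}T^{2/3})$ lower bound for all algorithms, against adaptive nature, in one signaling game with two messages. A single pair achieves $\tilde O(\sqrt T)$ in that game, so a second receiver already changes the exponent. If the agents share no randomness, average regret cannot vanish uniformly in the population size. Finally, we give polynomial-time versions of our algorithm for reconstruction games and, with approximation factor $1-1/e$, for signaling games with general utilities.

## 1 Introduction

A language is useful because it works with strangers. Its speakers meet in small groups, have different experiences, and never observe most of the conversations that shape it. Lewis [16] accordingly treated language as a convention of a population, and experiments on emergent communication often train populations of agents [8, 12].

Ananthakrishnan, Bedaywi, Jordan, Russell and Haghtalab [1] gave the subject a quantitative foundation by introducing *communication regret*, the shortfall relative to the best encoder-decoder pair in hindsight. For a single pair, they obtain a $T^{2/3}$ rate from a stable sender and an adaptive receiver, and a $T^{1/2}$ rate from explicit synchronization. They propose two extensions. One is to populations of receivers, which they suggest could make explicit synchronization infeasible. The other is to conversations in which information is distributed among the agents.

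Their algorithms need a leader who sees every state, solves the learning problem, and teaches the answer. A population has no such member. Unilateral learning is not an obvious substitute, since an agent who alone adopts a better language may simply be misunderstood. This leads to our question:

> *Which learning algorithms lead an anonymous population to an optimal language, and how much slower is a population than a pair?*

We answer it in a model with one added resource: the participants in a meeting see a common random cue. The cue is independent of the state, the reward and the participants' identities. It tells them nothing about meetings they missed.

| Setting | Communication regret | Result |
|---|---|---|
| Any cooperative game with $K$ languages | $\tilde O(K^{1/3}n^{1/3}T^{2/3})$ | Cor. 5.5 |
| One fixed signaling game, any algorithms, $n\ge3$ | $\Omega(n^{1/3}T^{2/3})$ | Thm. 5.6 |
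| Reconstruction, polynomial time | $\tilde O(NM^{1/3}n^{1/3}T^{2/3})$ | Thm. 6.1 |
| General utilities, factor $1-1/e$, polynomial time | $\tilde O(NMA^{1/3}n^{1/3}T^{2/3})$ | Thm. 6.2 |

*Table 1: Results for populations with a cue, against adaptive nature. There are $N$ states, $M$ messages and $A$ actions, and meetings have a fixed size. The notation $\tilde O$ hides polylogarithmic factors in $T/n$ and in the size of the game.*

Our first result is that ordinary no-regret learning suffices. Each agent holds a collection of thresholds that determine how it responds to the cue, and trains each threshold with any one-dimensional no-regret algorithm. There is no leader, no bound on switching, and no tracking requirement. The guarantee holds for every matching schedule, with unknown and changing rewards that each participant may observe with its own noise. It rests on an exact identity between the regret of a group and the regrets of its members (Lemma 4.1).

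Our second result is that this rate is optimal in the worst case over games, up to logarithms, in both $n$ and $T$. Against adaptive nature, one sender and two receivers already suffer $\Omega(T^{2/3})$ regret, however they try to synchronize. This confirms the suggestion of [1] in that setting. Against oblivious nature, we prove the same bound for identical agents without a clock, when $n$ is exponential in $T/n$. In populations of that size, removing the cue makes regret linear.

Signaling games have exponentially many languages, so the general bound does not make them tractable. Our last results use their structure to make both regret and running time polynomial in the size of the game.

## 2 Model and Preliminaries

A *population game* has $d\ge2$ seats, a finite policy set $\Pi_s$ for each seat $s$, and a set $\mathcal L\subseteq\Pi_1\times\dots\times\Pi_d$ of $K\ge2$ joint policies, called *languages*. There are $n\ge d$ agents and $T\ge n$ rounds. Round $t$ proceeds as follows.

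1. Nature assigns distinct agents to the seats and picks a reward function $r_t:\Pi_1\times\dots\times\Pi_d\to[0,1]$.
2. A cue is drawn from a fixed distribution, independently of everything so far, and shown to the participants.
3. Each participant chooses a policy, knowing its seat, the cue and its own past. It is not told who the other participants are. Let $\pi_t$ be the joint policy.
4. The participant in seat $s$ observes $Y_{t,s}\in[0,1]$, whose conditional mean given everything before this step is $r_t(\pi_t)$. Nonparticipants observe nothing.

The algorithm designer chooses the distribution of the cue. Nature is *adaptive* if it sees all earlier rounds, including the policies played. It is *oblivious* if it fixes its choices in advance.

**Definition 2.1 (Communication regret).** Let $\mathrm{OPT}=\max_{\pi\in\mathcal L}\sum_t r_t(\pi)$. For $\alpha\in(0,1]$, define
$$R_T^\alpha=\alpha\,\mathrm{OPT}-\sum_{t=1}^T r_t(\pi_t),\qquad R_T=R_T^1 .$$

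In a *signaling game*, the two seats choose an encoder $\sigma:[N]\to[M]$ and a decoder $\rho:[M]\to[A]$. Every pair is a language, and
$$r_t(\sigma,\rho)=u_t(\rho(\sigma(\omega_t)))$$
for a state $\omega_t$ and a utility $u_t:[A]\to[0,1]$. The *reconstruction game* has $A=N$ and $u_t(a)=\mathbb 1\{a=\omega_t\}$. Our lower bounds let the sender remember its states, the receiver remember its messages, and both see the exact reward.

Conversations of bounded length also fit the model. A policy then maps a private observation and a transcript to an utterance or final action, and $r_t$ incorporates the private observations of round $t$.

**Remark 2.2 (The cue).** Without a cue, adaptive nature forces linear regret even on one pair [1, Theorem A.2]. With it, a fixed pair that sees exact rewards can run identical copies of Exp3.P [3] and obtain regret $O(\sqrt{KT\log(KT)})$. This does not work in a population, where agents see different histories. Against oblivious nature, a shared random string and a round counter can supply the cue in all our upper bounds.

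### 2.1 Background on Online Learning

**Definition 2.3 (Base learner).** A base learner repeatedly outputs $x_k\in[0,1]$ and then receives $g_k\in[-1,1]$. It has regret bound $\mathcal R$ if, for every sequence and every $m$,
$$\max_{c\in\{0,1\}}\sum_{k=1}^m(c-x_k)g_k\le\mathcal R(m).$$
We take $\mathcal R:[0,\infty)\to[0,\infty)$ to be concave and nondecreasing.

Online gradient ascent with step size $k^{-1/2}$ has $\mathcal R(m)=\frac32\sqrt m$ [22]. Different agents may use different base learners.

## 3 Related Work

The closest works are [1] and its extension to assistance games [2]. The latter obtains $(1-1/e)$-approximate regret $\tilde O(T^{3/4})$ with a generic assistant and $\tilde O(\sqrt T)$ with initial coordination. Both treat one pair against oblivious nature. Work on the evolution of conventions [21] and on reinforcement in signaling games [14] studies the limits of particular dynamics in a fixed game.

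In adversarial multiplayer bandits, Bubeck et al. [5] obtained sublinear regret without communication or collision information, and Gan [10] improved the rate to $\tilde O(\sqrt T)$. Their players are labeled and present in every round. Cesa-Bianchi et al. [7] allow agents to be inactive, but an agent's loss there depends only on its own prediction. Ghai et al. [11] bound joint regret by a sum of individual regrets when the cost is jointly convex and agents can evaluate their gradients. Our reduction has the same form and needs neither assumption.

We use several known tools and ideas:

- The cue is a public correlating device [4]. The movement of thresholds resembles contagion in global games [6, 19], although our cue does not affect payoffs.
- Threshold rounding gives the Lovász extension [17], whose gradient Hazan and Kale [13] use for online submodular minimization. We observe that comparison with the empty and full sets needs no submodularity.
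- Our estimator uses the logarithmic Fourier norm of the sign function, familiar from triangular truncation [15].
- Section 6 builds on online dynamic programming [18] and the online greedy method [20].
- The quadratic accounting in our lower bound is related to lower bounds for switching-constrained learning [9]. Our agents have no switching constraint, so we must show that adapting costs them reward.

## 4 Warmup: two languages with exact credit

Suppose there are two languages, numbered $0$ and $1$. Each agent holds a threshold $x\in[0,1]$. The cue is a uniform $\theta\in[0,1]$, and an agent speaks language $1$ exactly when $\theta<x$.

Fix a meeting. Let $f(S)$ be the reward when the seats in $S$ speak language $1$ and the others speak language $0$. Rank the seats by decreasing threshold, breaking ties in a fixed way, and let $S_s$ be the set of seats ranked before $s$. The *credit* of seat $s$ is
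$$g_s=f(S_s\cup\{s\})-f(S_s).\tag{1}$$

**Lemma 4.1.** Let $f:2^{[d]}\to[0,1]$ be arbitrary, and let $F=\mathbb E_\theta f(\{s:\theta<x_s\})$. Then
$$f(\varnothing)-F=\sum_s(0-x_s)g_s,\qquad f([d])-F=\sum_s(1-x_s)g_s .$$

*Proof.* The set $\{s:\theta<x_s\}$ is an initial segment of the ranking. Telescoping gives
$$f(\{s:\theta<x_s\})=f(\varnothing)+\sum_s g_s\mathbb 1\{\theta<x_s\}.$$
Hence $F=f(\varnothing)+\sum_s x_sg_s$. Telescoping over all seats gives $f([d])=f(\varnothing)+\sum_s g_s$. ∎

The left sides are the group's regrets against the two languages. The right sides are sums of individual linear regrets. Since the comparator $0$ or $1$ is the same for everybody, we can add these identities over any schedule of meetings.

**Proposition 4.2.** Suppose each participant is told its credit and feeds it to the base learner that sets its threshold. Then $\mathbb E R_T\le n\mathcal R(dT/n)$ against adaptive nature.

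*Proof.* Replacing each reward by its mean over the cue does not change $\mathbb E R_T$. Sum Lemma 4.1 over rounds and group the terms by agent. An agent with $T_i$ meetings contributes at most $\mathcal R(T_i)$. Now use concavity and $\sum_iT_i=dT$. ∎

Two difficulties remain. There are usually many languages, and an agent's credit depends on counterfactual rewards and on its partners' hidden thresholds.

## 5 Main Results

### 5.1 External Regret Is Sufficient in Any Population

Lemma 4.1 places no restriction on $f$. Its two alternatives can therefore be learned strategies on which the agents do not yet agree. We use this to compose binary choices.

**Definition 5.1 (Program).** A program is a list of $D$ *duels*. Duel $v$ has two *options*, $P_{v,0}$ and $P_{v,1}$. Each option is a *strategy*: a rule by which an agent computes a policy for its seat from the policies it obtained in earlier duels. The duel is itself a strategy $P_v$, in which the agent uses a bit $b_v$ to select an option. The output of the program is $P_D$.

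All agents share the program, but each evaluates it with its own bits. For example, a knockout tournament among $K$ fixed languages is a program with $K-1$ duels.

Each agent keeps a base learner for each duel $v$, with current output $x_v$. Fix an integer $L\ge1$ and let $Q=d(L+1)$. In seat $s$, the agent uses the rounded threshold
$$\hat x_v=\frac{d\lfloor Lx_v\rfloor+s}{Q}\in\Big\{\frac1Q,\dots,\frac QQ\Big\}.$$
Different seats have different rounded thresholds, and $|\hat x_v-x_v|\le2/L$.

For odd $k<Q$, let $c_k=\frac2Q\cot\frac{\pi k}{2Q}>0$. Then
$$\sum_{k<Q,\ k\text{ odd}}c_k\sin(\pi kj/Q)=\operatorname{sign}(j)\qquad\text{for integers }|j|<Q.\tag{2}$$
Indeed, the vectors $(\sin(\pi kj/Q))_{j=1}^{Q-1}$ for $1\le k<Q$ form an orthogonal basis with squared norms $Q/2$. Their coordinate sums are $\cot\frac{\pi k}{2Q}$ for odd $k$ and zero for even $k$. Expanding the all-ones vector proves (2) for $j>0$, and both sides are odd in $j$.

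Set $\Lambda=\sum_kc_k$ and $G=2(1+2\Lambda)^{d-1}$. Since $\cot x\le1/x$ on $(0,\pi/2)$, we have $\Lambda\le2+\ln Q$.

> **Algorithm 1** (parameters $\gamma\in(0,1]$ and $L$).
>
> **Cue.** The cue contains uniform $\theta_1,\dots,\theta_D\in[0,1]$. With probability $\gamma$ it also announces a *probe*. A probe specifies a uniform duel $v$ and a uniform seat $s$, the *listener*. For each seat $j\ne s$, it gives a frequency $k_j$ with $\Pr(k_j=k)=c_k/\Lambda$ and a uniform phase $\phi_j\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$. All draws are independent.
>
> **Without a probe.** Each participant evaluates the program with $b_v=\mathbb 1\{\theta_v<\hat x_v\}$ and plays its output.
>
> **In a probe of $v$.** Each participant evaluates the earlier duels in the same way, draws a private bit $b$, and plays $P_{v,b}$.
> - Seat $j\ne s$ uses $\Pr(b=1)=\frac12\big(1+\sin(\pi k_j\hat x_v+\phi_j)\big)$, with its own $\hat x_v$.
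> - The listener uses a fair bit $b$. With its own $\hat x_v$, it computes
> $$\hat g=2(2b-1)\,Y_{t,s}\prod_{j\ne s}\big(1+2\Lambda\cos(\pi k_j\hat x_v+\phi_j)\big)$$
> and feeds $\hat g/G$ to its base learner for $v$.
>
> No other updates are made.

A direct way to estimate the credit would be to wait for $\theta_v$ to land on the listener's threshold, which gives variance of order $L$. The probes instead give an estimate whose size is polylogarithmic in $L$.

Condition on the past and on nature's choice in round $t$. For a strategy $P$, let $V_t(P)$ be the expected reward, over $\theta_1,\dots,\theta_D$, when each participant evaluates $P$ with its own thresholds. Let $f_{t,v}(S)$ be the corresponding expectation when the seats in $S$ use $P_{v,1}$ and the others use $P_{v,0}$. Define credits by (1), using $f_{t,v}$ and the rounded thresholds for $v$.

**Lemma 5.2.** In a probe of $v$ with listener $s$, we have $|\hat g|\le G$ and $\mathbb E\hat g=g_s$.

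*Proof.* The bound is immediate. Write $\hat x_j$ and $b_j$ for the threshold and bit of seat $j$, and put $w_j=1+2\Lambda\cos(\pi k_j\hat x_s+\phi_j)$. Averaging over the phase gives $\mathbb Ew_j=1$ and
$$\mathbb E[w_jb_j]=\frac12+\frac\Lambda2\,\mathbb E\sin\big(\pi k_j(\hat x_j-\hat x_s)\big)=\mathbb 1\{\hat x_j>\hat x_s\},$$
by (2). The pairs $(w_j,b_j)$ are independent of each other, of $b_s$, and of the $\theta$'s. Therefore
$$\mathbb E\hat g=\sum_{S\subseteq[d]\setminus\{s\}}\big(f_{t,v}(S\cup\{s\})-f_{t,v}(S)\big)\prod_{j\in S}\mathbb E[w_jb_j]\prod_{j\notin S\cup\{s\}}\mathbb E[w_j(1-b_j)].$$
The product of expectations is $1$ for $S=S_s$ and $0$ otherwise. ∎

Write $V(P)=\sum_tV_t(P)$. Let $B$ be the smallest nonnegative number such that
$$V(P_v)\ge\max\{V(P_{v,0}),V(P_{v,1})\}-B\qquad\text{for every duel }v.\tag{3}$$

**Definition 5.3 (Depth).** A program has depth $h\ge1$ for factor $\alpha$ if $V(P_D)\ge\alpha\,\mathrm{OPT}-hB$ in every run.

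**Theorem 5.4.** Suppose all agents run Algorithm 1 on a program with $D$ duels and depth $h$ for factor $\alpha$. The following hold against adaptive nature.

(a) If the base learners have regret bound $\mathcal R$ and $\mu:=\gamma T/D\ge\ln(3D)$, then
$$\frac{\mathbb ER_T^\alpha}{T}\le\gamma+\frac{2hd}{L}+hGd\left(4\,\frac{\mathcal R(\mu/n)}{\mu/n}+3\sqrt{\frac{\ln(3D)}{\mu}}\right).$$

(b) With online gradient ascent, $L=\lceil T/n\rceil$ and a suitable $\gamma$,
$$\mathbb ER_T^\alpha\le11\,(hGd)^{2/3}\big(D\ln(3D)\big)^{1/3}\,n^{1/3}T^{2/3}.$$

The proof, in Appendix A, applies Lemma 4.1 to each duel and replaces the credits by their estimates.

**Corollary 5.5.** For fixed $d$, every population game with a cue has an algorithm with
$$\mathbb ER_T=\tilde O(K^{1/3}n^{1/3}T^{2/3})$$
against adaptive nature. Moreover, for any $\mathcal R(m)=o(m)$ and $\varepsilon>0$, there are $\gamma,L,\tau_0$, independent of $n$, for which any base learners with bound $\mathcal R$ give $\mathbb ER_T\le\varepsilon T$ whenever $T/n\ge\tau_0$.

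*Proof.* Use a balanced tournament among the $K$ languages. Applying (3) along the path from the best language to the root gives depth $\lceil\log_2K\rceil$ for factor $1$. The first claim follows from part (b). For the second, fix $\gamma+2hd/L\le\varepsilon/2$ in part (a). The remaining term tends to zero as $T/n\to\infty$, uniformly in $n$. ∎

### 5.2 Synchronization Cannot Improve the Rate Against Adaptive Nature

Let $\mathcal G$ be the following signaling game. It has two messages and four actions $a_0,a_1,b_0,b_1$. Its eight states are the four singleton sets of actions and the four pairs $\{a_i,b_j\}$. The reward is $1$ if the action belongs to the state and $0$ otherwise.

**Theorem 5.6.** There is an absolute constant $c>0$ such that, for all $T\ge n\ge3$, all cue distributions and all algorithms, some adaptive nature forces
$$\mathbb ER_T\ge c\,n^{1/3}T^{2/3}$$
in $\mathcal G$, using one sender and $n-1$ receivers. The agents may know the game and the round number, and may share any initial setup that is known to nature.

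Thus the minimax regret of $\mathcal G$ against adaptive nature is $\tilde O(\sqrt T)$ for $n=2$, by Remark 2.2, and $\tilde\Theta(n^{1/3}T^{2/3})$ for $n\ge3$.

*Proof sketch.* Nature uses pair states to test whether the sender and a receiver agree on the vocabulary, $\{a_0,a_1\}$ or $\{b_0,b_1\}$. It uses singleton states, in meetings with one receiver only, to make a randomly chosen vocabulary more valuable. A receiver who is in perfect agreement with the sender learns nothing about this choice. In each epoch of $\ell$ rounds, the population must therefore either ignore the change or pay for $\Omega(n)$ misunderstandings. The resulting regret is $\Omega(\min\{nT/\ell,\ \ell^2/n\})$, and we take $\ell\approx n^{2/3}T^{1/3}$. Appendix B gives the full proof. ∎

### 5.3 Lower Bounds for Oblivious Nature

In a large population, nature can predict the distribution of play without observing it. Index each class of agents by $\{0,1\}^\tau$. In stage $t\in[\tau]$ of the *hypercube schedule*, every sender $w$ meets a receiver with index $w\oplus e_t$. Before stage $t$, an agent's history involves only agents whose indices agree with its own in coordinates $t,\dots,\tau$. The two participants in a meeting therefore have disjoint causal pasts.

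**Theorem 5.7.** Let $\tau\ge3$, $n=3\cdot2^\tau$ and $T=\tau2^\tau$. Suppose all agents run the same algorithm, with cues and independent private coins, and see neither the round number nor their own index. Then some oblivious nature forces $\mathbb ER_T\ge c\,n^{1/3}T^{2/3}$ in $\mathcal G$, for an absolute $c>0$.

The proof is in Appendix B.4. Algorithm 1 with a common base learner satisfies these restrictions. The same schedule shows that the cue cannot simply be removed.

**Proposition 5.8.** Let $\tau\ge2$, $n=2^{\tau+1}$ and $T=\tau2^\tau$. If the agents have no cue and only independent private randomness, then some oblivious nature forces $\mathbb ER_T\ge T/6$ in the reconstruction game with $N=3$ and $M=2$.

*Proof.* Use the hypercube schedule and choose the states inductively. Once the earlier states are fixed, the encoder and decoder in the next meeting are independent, with known distributions. As in [1, Lemma A.1], the success probability on state $\omega$ is
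$$\sum_m\Pr(\sigma(\omega)=m)\Pr(\rho(m)=\omega)\le\max_m\Pr(\rho(m)=\omega).$$
This exceeds $1/2$ for at most two states, and nature picks a third. The agents earn at most $T/2$ in expectation. Encoding the two most frequent states earns at least $2T/3$. ∎

## 6 Efficient Algorithms for Signaling Games

A tournament among all encoder-decoder pairs is exponentially large, so we construct smaller programs. The proofs must allow the sender and receiver to make different choices in every duel.

### 6.1 Reconstruction

**Theorem 6.1.** In the reconstruction game with a cue and $M<N$, there is an algorithm using $\operatorname{poly}(N,M)$ arithmetic operations per meeting, given the cue, with
$$\mathbb ER_T=\tilde O(NM^{1/3}n^{1/3}T^{2/3})$$
against adaptive nature.

*Proof.* We define strategies $P(i,j)$ for $1\le j\le M$ and $j\le i\le N$. Let $P(j,j)$ be the fixed language $\sigma(\omega)=\min(\omega,j)$, $\rho(m)=\min(m,j)$. For $i>j$, let $P(i,j)$ be a duel between $P(i-1,j)$ and the following strategy $P'(i,j)$:

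- If $j=1$, always send message $1$ and always decode to $i$.
- If $j>1$, evaluate $P(i-1,j-1)$, then set $\sigma(i)=j$ and $\rho(j)=i$.

By induction, whatever the bits, every encoder produced by $P(i,j)$ uses only messages in $[j]$, and every decoder maps $[j]$ into $[i]$.

Let $T_i$ count the occurrences of state $i$. For $j>1$, the strategy $P(i-1,j-1)$ always fails on state $i$, while $P'(i,j)$ always succeeds on it. On other states they produce the same action. With the convention $V(P(i-1,0))=0$, we get for all $j$
$$V(P'(i,j))=V(P(i-1,j-1))+T_i .$$

Let $O(i,j)$ be the sum of the $j$ largest of $T_1,\dots,T_i$. Then $V(P(j,j))=O(j,j)$, and for $i>j$,
$$O(i,j)=\max\{O(i-1,j),\ O(i-1,j-1)+T_i\}.$$
Induction using (3) gives $V(P(i,j))\ge O(i,j)-iB$. Since $O(N,M)=\mathrm{OPT}$, the program with output $P(N,M)$ has depth $N$ for factor $1$. It has at most $NM$ duels. Apply Theorem 5.4(b). ∎

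### 6.2 General Utilities

The next result attains the factor $1-1/e$, which is the computational threshold identified in [1] for a single pair. Here the utilities may also change and be unknown to the senders.

**Theorem 6.2.** In any signaling game with a cue, there is an algorithm using $\operatorname{poly}(N,M,A)$ arithmetic operations per meeting, given the cue, with
$$\mathbb ER_T^{1-1/e}=\tilde O(NMA^{1/3}n^{1/3}T^{2/3})$$
against adaptive nature.

*Proof.* We may assume $A\ge2$. Let $U(\omega,a)=\sum_{t:\omega_t=\omega}u_t(a)$. For some set $S^*$ of at most $M$ actions,
$$\mathrm{OPT}=\sum_\omega\max_{a\in S^*}U(\omega,a).$$

We build strategies $P^j$ whose encoders use only messages in $[j]$. Let $P^1$ be a balanced tournament among the $A$ languages that send message $1$ and play a constant action. Then $V(P^1)\ge\mathrm{OPT}/M-\lceil\log_2A\rceil B$.

For $2\le j\le M$ and each action $a$, let $P^{j,a,0}$ evaluate $P^{j-1}$ and set $\rho(j)=a$. Message $j$ is unused, so the value does not change. For $\omega=1,\dots,N$, let $P^{j,a,\omega}$ be a duel between $P^{j,a,\omega-1}$ and the same strategy with $\sigma(\omega)$ set to $j$. Let $P^j$ be a balanced tournament among the strategies $P^{j,a,N}$.

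Put $V^\omega=\sum_{t:\omega_t=\omega}V_t(P^{j-1})$. The two options of $P^{j,a,\omega}$ differ only on state $\omega$. On that state, the first acts as $P^{j-1}$ and the second always produces $a$. Their values thus differ by $U(\omega,a)-V^\omega$. With $h_0=N+\lceil\log_2A\rceil$, inequality (3) gives
$$V(P^j)\ge V(P^{j-1})+\max_a\sum_\omega\big(U(\omega,a)-V^\omega\big)_+-h_0B .$$
Summed over $a\in S^*$, the inner sums total at least $\mathrm{OPT}-V(P^{j-1})$. Hence
$$\mathrm{OPT}-V(P^j)\le(1-1/M)\big(\mathrm{OPT}-V(P^{j-1})\big)+h_0B .$$
The program with output $P^M$ therefore has depth $Mh_0$ for factor $1-1/e$. It has at most $MA(N+1)$ duels. Apply Theorem 5.4(b). ∎

## 7 Discussion and Concluding Remarks

Given a cue and a common program, individual no-regret learning is enough for a population to compete with the best language. For a fixed game, average regret $\varepsilon$ takes $\tilde O(\varepsilon^{-3})$ meetings per agent on average, whatever the size of the population. Against adaptive nature, that exponent cannot be improved in general.

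Our agents need no prior knowledge of which language is good. They do share the program and the labels of messages and actions, which is a form of initial setup in the terminology of [1]. It would be interesting to know how much of this can itself be learned.

Three quantitative questions remain open. Our matching lower bound uses general utilities, so reconstruction may admit a faster rate. Against oblivious nature, small populations or agents with a shared seed and clock may also do better. Finally, our bound contains a factor $(\log(T/n))^{O(d)}$, which limits it to small meetings.

## A Proof of Theorem 5.4

**Part (a).** Fix a duel $v$ and $c\in\{0,1\}$. Let $x_{t,s}$ and $g_{t,s}$ be the unrounded threshold and the credit of seat $s$ in round $t$. Since $\theta_v$ is independent of the earlier $\theta$'s, Lemma 4.1 applies to $f_{t,v}$. Together with the rounding bound and $|g_{t,s}|\le1$, it gives
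$$V(P_{v,c})-V(P_v)\le\sum_t\sum_s(c-x_{t,s})g_{t,s}+\frac{2dT}{L}.\tag{4}$$

A given duel and listener seat are probed with probability $q=\gamma/(dD)=\mu/(dT)$. Define $X_t=(c-x_{t,s})\hat g/q$ if round $t$ probes $v$ with listener $s$, and $X_t=0$ if it does not probe $v$. Let $\mathbb E_t$ denote expectation given the past and nature's choice in round $t$. Lemma 5.2 gives
$$\mathbb E_tX_t=\sum_s(c-x_{t,s})g_{t,s},\qquad |X_t|\le G/q,\qquad \mathbb E_tX_t^2\le dG^2/q .$$
The double sum in (4) is therefore $\sum_tX_t+Z_{v,c}$, where $Z_{v,c}=\sum_t(\mathbb E_tX_t-X_t)$. We bound both terms uniformly over $(v,c)$.

*The learners' regret.* Let $m_{i,v}$ count the probes of $v$ in which agent $i$ listens, and let $m_v=\sum_im_{i,v}$. Grouping terms by agent, and using that $\mathcal R$ is concave, nonnegative and nondecreasing,
$$\sum_tX_t\le\frac Gq\sum_i\mathcal R(m_{i,v})\le\frac{Gn}q\,\mathcal R(m_v/n)\le\frac{Gn}q\,\mathcal R(\mu/n)\Big(1+\frac{m_v}\mu\Big).$$
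Each $m_v$ is binomial with mean $\mu$, so
$$\mathbb E\max_vm_v\le\ln\sum_v\mathbb Ee^{m_v}\le\ln D+(e-1)\mu\le3\mu .$$
The expected maximum of the first term and zero is thus at most $4GdT\,\mathcal R(\mu/n)/(\mu/n)$.

*The estimation error.* For $0<\lambda\le q/(2G)$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{\lambda Z_{v,c}}\le\exp(\lambda^2TdG^2/q)$. Hence
$$\mathbb E\max\Big\{0,\max_{v,c}Z_{v,c}\Big\}\le\frac{\ln(3D)}\lambda+\frac{\lambda TdG^2}q .$$
The choice $\lambda=\frac q{2G}\sqrt{\ln(3D)/\mu}$ is admissible and gives at most $3GdT\sqrt{\ln(3D)/\mu}$.

Combining these bounds,
$$\mathbb EB\le GdT\left(4\,\frac{\mathcal R(\mu/n)}{\mu/n}+3\sqrt{\frac{\ln(3D)}\mu}\right)+\frac{2dT}L .$$
The conditional expected reward in round $t$ is at least $(1-\gamma)V_t(P_D)\ge V_t(P_D)-\gamma$. So $\mathbb ER_T^\alpha\le\gamma T+h\,\mathbb EB$, which proves (a).

**Part (b).** Set
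$$\gamma=\big((hGd)^2D\ln(3D)\,n/T\big)^{1/3}.$$
The claimed bound is $11\gamma T$. If $\gamma>1$, it holds trivially for any choice of parameters. Otherwise,
$$\mu=\frac{(hGd)^2\,n\ln(3D)}{\gamma^2}\ge\max\{\ln(3D),\,2hdn\}.$$
With $\mathcal R(m)=\frac32\sqrt m$, the last term in (a) is at most $9hGd\sqrt{n\ln(3D)/\mu}=9\gamma$. Also $2hd/L\le2hdn/T\le\mu/T\le\gamma$. The three terms sum to at most $11\gamma$. ∎

## B Proofs of the lower bounds

### B.1 Ballots and checks

Let $\nu=n-2$. Nature always seats the same agent as sender. The other agents are receiver $0$ and the *audience* $1,\dots,\nu$.

By Kuhn's equivalence of mixed and behavioral strategies, we may assume that each agent draws its policy with fresh private coins. The distribution is determined by the round number, the cue, and the agent's own history of policies and observations. Nature knows these histories.

Nature uses two kinds of rounds.

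- A *check* of receiver $j$ uses a uniformly random pair state.
- A *ballot* with sign $\chi\in\{\pm1\}$ involves receiver $0$. Its state is uniform on $\{a_0\},\{a_1\}$ if $\chi=1$, and on $\{b_0\},\{b_1\}$ if $\chi=-1$.

Call $(\sigma,\rho)$ *perfect* if it succeeds on all four pair states. The image of $\rho$ must then be $\{a_0,a_1\}$ or $\{b_0,b_1\}$, since any other image misses some $a_i$ and some $b_j$. In the first case, $\sigma(\{a_i,b_j\})$ is a nonconstant function of $i$ alone, and we call such an encoder *type $a$*. In the second case it is a nonconstant function of $j$ alone. Define
$$y(\rho)=\tfrac12\,\big|\operatorname{im}\rho\cap\{a_0,a_1\}\big|.$$
Every perfect pair satisfies $y(\rho)=\mathbb 1\{\sigma\text{ is type }a\}$.

Given everything before round $t$, define:

- $x_t$, the probability that the sender's encoder is type $a$;
- $y_t^j$, the expectation of $y(\rho)$ if receiver $j$ is called;
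- $f_t^j$, the probability that a check of receiver $j$ fails.

The first two do not depend on nature's current choice of partner or state, which the agent has not seen. An imperfect pair fails a check with probability at least $1/4$. Therefore
$$|y_t^j-x_t|\le\Pr(\text{the pair is imperfect})\le4f_t^j.\tag{5}$$
Also, a ballot with sign $\chi$ has expected reward at most
$$\tfrac12+\chi\,\big(y_t^0-\tfrac12\big).\tag{6}$$

Set
$$p=\frac1{40},\qquad \ell=\lceil\nu^{2/3}T^{1/3}\rceil,\qquad \eta=\frac\nu{64\ell^2},\qquad \Delta=\eta\ell .$$
Then $\max\{2,\nu\}\le\ell\le T$ and $\Delta\le1/64$.

Let $\chi_t$ be the sign in round $t$, with $\chi_t=0$ for a check, and let $W_t=\sum_{k\le t}\chi_k$. Define a reference reward equal to $1$ in a check and $\frac12+\eta\chi_tW_{t-1}$ in a ballot. Let $\Gamma_t$ be the reference reward minus the actual reward.

The better of the two vocabularies, with its optimal encoder, earns $1$ per check, $\frac12$ per ballot, and an additional $|W_T|/2$. Moreover, $\sum_t\chi_tW_{t-1}\le W_T^2/2$. Whenever $\eta|W_T|\le1/2$, we therefore have
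$$R_T\ge\sum_t\Gamma_t+\frac{|W_T|}2-\frac{\eta W_T^2}2\ge\sum_t\Gamma_t+\frac{|W_T|}4.\tag{7}$$

### B.2 Nature's strategy

Nature starts a new epoch of $\ell$ rounds as long as $\ell$ rounds remain and $\eta|W|\le1/4$. Otherwise it checks receiver $0$ until the end. Thus $\eta|W_T|\le1/4+\Delta\le1/2$.

At the start of an epoch, nature records $z=\frac12+\eta W$ and draws a uniform sign $\zeta$. In each round of the epoch, it independently draws a *plan*:

- a ballot, with probability $p$;
- a check of receiver $0$, with probability $4p$;
- a check of a uniformly random audience member, with probability $35p$.

An audience member becomes *exposed* after its first check in the epoch with an imperfect pair.

Nature also maintains a *shadow* of each audience member, initialized with that member's history at the start of the epoch. When the member is checked, its shadow gets the same cue and draws a decoder according to the member's algorithm. For the state of that check, the shadow receives the first message that its decoder would answer correctly, or a fixed message if there is none. It then receives the resulting reward.

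As long as the member is unexposed, nature uses the member's actual decoder as the shadow's draw. Afterwards it uses its own coins. A perfect pair always sends the unique correct message and earns $1$. Hence an unexposed member and its shadow have identical histories, and the coupling is valid.

Let $\tilde y_t^j$ be the analogue of $y_t^j$ for shadow $j$, and let $m_t$ be the lower median of $\tilde y_t^1,\dots,\tilde y_t^\nu$. Let $e_t$ be $z-m_t$ clipped to $[-\Delta,\Delta]$. Define the planned sign
$$\chi_t^*=\begin{cases}0&\text{if the plan is a check},\\ \operatorname{sign}(e_t)&\text{if the plan is a ballot and }|e_t|=\Delta,\\ \zeta&\text{if the plan is a ballot and }|e_t|<\Delta.\end{cases}$$

A round is *live* if fewer than $\nu/4$ members are exposed at its start. In a live round, nature follows the plan with sign $\chi_t^*$. In other rounds, it replaces planned ballots by checks of receiver $0$. The shadows and planned signs remain defined throughout the epoch.

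### B.3 Proof of Theorem 5.6

**Lemma B.1.** Conditional on the history at the start of an epoch, the expected sum of $\Gamma_t$ over the epoch is at least $p^2\nu/256$.

*Proof.* Number the rounds of the epoch $1,\dots,\ell$. Put
$$H_t=\sum_{k\le t}\chi_k^*,\qquad \psi_t=\chi_t^*\,(e_t+\eta H_{t-1}).$$
Note that $|\psi_t|\le2\Delta$.

*Step 1: the planned gain is positive.* Given the whole past, including $\zeta$, the law of the next plan and the next shadow histories depends only on the round number and the current shadow histories. The sequence of plans and values $e_t$ is therefore independent of $\zeta$.

Let $C_1$ count the planned ballots with $|e_t|=\Delta$, let $C_2$ count the other planned ballots, and put $C=C_1+C_2$. Independence gives $\mathbb E\sum_t\chi_t^*e_t=\Delta\,\mathbb EC_1$. We can write $H_\ell=\zeta C_2+H'$ with $(C_2,H')$ independent of $\zeta$, so $\mathbb EH_\ell^2\ge\mathbb EC_2^2$.

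Now use $\sum_t\chi_t^*H_{t-1}=(H_\ell^2-C)/2$ and $C^2-C_2^2\le2\ell C_1$. Since $C$ is binomial with parameters $\ell$ and $p$,
$$\mathbb E\sum_t\psi_t\ge\frac\eta2\,\mathbb E\big[2\ell C_1+C_2^2-C\big]\ge\frac\eta2\,\mathbb E[C^2-C]=\frac\eta2\,p^2\ell(\ell-1)\ge\frac{p^2\nu}{256}.\tag{8}$$

*Step 2: departing from the shadows causes failures.* Let $\bar f_t=\frac1\nu\sum_{j=1}^\nu f_t^j$. In a live round, at least $\nu/4$ audience members are unexposed and have $y_t^j\ge m_t$. The same holds with $y_t^j\le m_t$. Thus
$$\frac14|m_t-x_t|\le\frac1\nu\sum_{j=1}^\nu|y_t^j-x_t|\le4\bar f_t,$$
by (5). Applying (5) to receiver $0$ gives
$$|m_t-y_t^0|\le4f_t^0+16\bar f_t.\tag{9}$$

If round $t$ is live, all earlier planned ballots of the epoch were played. By (6), the expected value of $\Gamma_t$ in a live ballot is at least
$$\chi_t^*\,(z+\eta H_{t-1}-y_t^0)\ge\psi_t-|m_t-y_t^0|,$$
where we used $\chi_t^*(z-m_t)\ge\chi_t^*e_t$. In a check of receiver $j$, the expected value of $\Gamma_t$ is $f_t^j$. Averaging over the plan and using (9), a live round satisfies
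$$\mathbb E[\Gamma_t-\psi_t\mid\text{past}]\ge-p(4f_t^0+16\bar f_t)+4pf_t^0+35p\bar f_t\ge\tfrac12\cdot35p\bar f_t .$$
A round that is not live satisfies $\mathbb E[\Gamma_t\mid\text{past}]\ge35p\bar f_t$.

Let $\Phi=\mathbb E\sum_t35p\bar f_t$ be the expected number of failed audience checks. Let $\mathcal E$ be the event that some round is not live. Summing the bounds above gives
$$\mathbb E\sum_t\Gamma_t\ge\mathbb E\sum_t\psi_t-2\Delta\ell\Pr(\mathcal E)+\frac\Phi2.\tag{10}$$

*Step 3: exposure is expensive.* By (5), the expected number of exposed members is at most $4\Phi$. Markov's inequality gives $\Pr(\mathcal E)\le16\Phi/\nu$. Since $\Delta\ell=\nu/64$, we get $2\Delta\ell\Pr(\mathcal E)\le\Phi/2$. The lemma follows from (8) and (10). ∎

To finish the proof of the theorem, let $J$ be the number of epochs played. Whether an epoch starts is determined by the past, and $\Gamma_t\ge0$ outside the epochs. Lemma B.1 and (7) give
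$$\mathbb ER_T\ge\mathbb E\left[\frac{p^2\nu}{256}\,J+\frac{|W_T|}4\right].$$
In every run, either $J=\lfloor T/\ell\rfloor\ge T/(2\ell)$ or $|W_T|>1/(4\eta)$. Consequently,
$$\mathbb ER_T\ge\min\left\{\frac{p^2\nu T}{512\,\ell},\ \frac{4\ell^2}\nu\right\}\ge\frac{p^2}{1024}\,\nu^{1/3}T^{2/3}.$$
Since $\nu\ge n/3$, Theorem 5.6 follows. ∎

### B.4 Proof of Theorem 5.7

Split the agents into three classes indexed by $\{0,1\}^\tau$: senders, copies of receiver $0$, and audience members. Nature runs the strategy above with $\nu=1$ and horizon $\tau$. Each round is replaced by a stage of the hypercube schedule between the senders and the appropriate class of receivers. States are drawn independently within a stage, and $\Gamma_t$ is averaged over its $2^\tau$ meetings.

We now condition only on nature's earlier plans and its signs $\zeta$. Under this conditioning, histories within a class are identically distributed, because the schedule is invariant under translations of the cube. The histories of two partners are independent, because their causal pasts are disjoint.

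Define $x_t$, $y_t^0$, $f_t^0$ and $\bar f_t$ as conditional expectations for any one meeting of the relevant kind. The shadows are now used only in the analysis. Let $m_t$ be the lower median of the conditional law of a shadow's value $\tilde y_t^j$. Call a stage live if the conditional probability that a given audience member is exposed is below $1/4$.

These quantities depend only on nature's own coins. Nature can thus generate the entire schedule and state sequence before play. We check the three steps of Lemma B.1.

1. The law of a shadow's history depends only on nature's coins from earlier epochs and on the plans in this epoch. The plans and values $e_t$ are again independent of $\zeta$, so (8) holds.

2. Let $y_t^j$ be an audience member's expected $y(\rho)$ given its own history. Its partner's history is independent of that history, so the partner is still type $a$ with probability $x_t$. Hence (5) gives $\mathbb E|y_t^j-x_t|\le4\bar f_t$. In a live stage, with probability at least $1/4$ the member is unexposed and $y_t^j\ge m_t$, and likewise for $y_t^j\le m_t$. So $|m_t-x_t|\le16\bar f_t$. The bound $|y_t^0-x_t|\le4f_t^0$ is unchanged, and (9) follows. So does (10), with $\Phi$ the expected number of failed checks per audience member.

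3. A given member is exposed by the end of the epoch with probability at most $4\Phi$. Markov's inequality, applied to the conditional exposure probability, gives $\Pr(\mathcal E)\le16\Phi$.

The rest of Appendix B.3 applies to $R_T/2^\tau$ and yields
$$\mathbb ER_T\ge\frac{p^2}{1024}\,2^\tau\tau^{2/3}=\frac{p^2}{1024}\,(n/3)^{1/3}\,T^{2/3}.$$
Averaging over nature's coins gives a fixed schedule and state sequence with at least this expected regret. ∎
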